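\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[noend,ruled,noline,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{myclaim}{Claim}

\title{Popular roommates with prescribed uncovered vertices:\\
a short proof and a fixed-parameter algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a graph with $n$ vertices, none of them isolated, and $m$ edges, where every vertex ranks its neighbors strictly. A matching is \emph{popular} if no other matching defeats it in a vote among the vertices. Let $U$ be a vertex set, and let $k$ count the vertices that are neither in $U$ nor adjacent to it. B\'erczi-Kov\'acs, Cseh, Kosztol\'anyi, and M\'alyusz showed that $O(n^k(m+k^3))$ time suffices to find a popular but not stable matching whose uncovered set is exactly $U$, or to establish that there is none.

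We give a short proof of this result by means of a simpler algorithm, whose running time is also $O((2k)^kn^3)$. It follows that for odd $n$ and minimum degree at least $n-c$, the popular roommates problem is fixed-parameter tractable in~$c$. This answers a question of the same authors.
\end{abstract}

\section{Introduction}

A roommates instance is a graph $G=(V,E)$ in which each vertex has a strict preference list of its neighbors. Throughout, $G$ has $n$ vertices, $m$ edges, and no isolated vertex. Every vertex would rather have a partner than be uncovered. An edge \emph{blocks} a matching if both of its ends prefer each other to what the matching gives them, and a matching without blocking edges is \emph{stable}. A matching $M$ is \emph{popular} if, for every matching $M'$, at most as many vertices are better off in $M'$ as are better off in~$M$.

Stability implies popularity~\cite{Gar75,Chu00}, and the existence of a stable matching can be decided in linear time~\cite{Irv85,GI89}. The \emph{popular roommates problem}, which asks whether a popular matching exists, is NP-complete~\cite{FKPZ19,GMSZ21}. On complete graphs it remains so for even $n$, whereas for odd $n$ all popular matchings are stable~\cite{CK21}.

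B\'erczi-Kov\'acs, Cseh, Kosztol\'anyi, and M\'alyusz~\cite{BCKM21} extended the tractable case as follows. Given $U\subseteq V$, let $Z$ consist of the vertices that are neither in $U$ nor adjacent to it, and put $k=|Z|$. Their main theorem~\cite[Theorem~2]{BCKM21} provides an $O(n^k(m+k^3))$ time algorithm that finds a popular but not stable matching with uncovered set $U$ whenever there is one. For odd $n$ and minimum degree at least $n-c$, this solves the popular roommates problem in $O(n^c(m+c^3))$ time. They asked whether this case is fixed-parameter tractable.

\subsection{Our contribution}

We reprove their theorem, with the same output and within the same time bound, using a simpler algorithm. The algorithm of~\cite{BCKM21} guesses the partners of all vertices in $Z$, subjects each guess to three tests, and grows alternating trees to find certain `dangerous' vertices. Its analysis characterizes the popular extensions of a guess by three conditions on edge labels, and then justifies a subroutine that enforces these conditions in three rounds of edge deletions. Two changes make these steps unnecessary.

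\begin{itemize}
\item We \emph{guess} the dangerous vertices, and we test only the final matching. Wrong guesses then need no analysis. For the right guess, a short induction shows that the matching we find inherits popularity from the matching we were looking for.
\item We \emph{keep} the guessed vertices in the instance handed to Irving's algorithm. For the right guess they stay uncovered there, so stability alone enforces everything we need from their neighbors.
\end{itemize}

We also observe that a dangerous vertex is matched to one of its first $2k-1$ choices. This gives the additional bound $O((2k)^kn^3)$, and an $O((2c)^{c-1}n^4)$ time algorithm for odd $n$ and minimum degree at least $n-c$. No result of~\cite{BCKM21} is assumed, and the standard tools that our proofs cite are all used there as well.

\subsection{Literature review}

The closest work is~\cite{BCKM21}, and we know of no other proof of its main theorem. From it we take the plan of completing a guessed partial matching by a stable one, the notion of a dangerous vertex, and the facts that such vertices lie in $Z$ and that popular matchings have properties like (a) and (b) in Section~\ref{sec:proofs}. We prove these facts again in the form we need.

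Kavitha~\cite{Kav19} had earlier split popular matchings into a stable and a `truly popular' part to obtain a simply exponential algorithm. Exchanging one part of a popular matching while controlling the alternating paths is also the idea behind the bounded treewidth algorithm of Faenza et al.~\cite{FKPZ19}. Deleting edges and then checking which vertices a stable matching covers is a familiar way to handle forced edges; see~\cite{CM16} for that literature. B\'erczi-Kov\'acs and Kosztol\'anyi~\cite{BK25} showed how to test popularity in $O(m)$ time, and studied the vertices reachable from blocking edges via the Gallai--Edmonds decomposition. Our proofs do not need their results.

\section{Preliminaries}

We write $N(U)$ for the set of vertices with a neighbor in $U$, and $x\succ_v y$ if $v$ prefers $x$ to~$y$. The partner of $v$ in a matching $M$ is $M(v)$. If $v$ is uncovered, then $M(v)=v$, and $v$ ranks itself last. Subgraphs inherit the preferences of~$G$.

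The absence of isolated vertices is used only to have $n\le 2m$ in time bounds. It costs no generality: an isolated vertex outside $U$ makes the answer negative, and one inside $U$ can be deleted without changing~$Z$. We allow $U$ to be empty.

An edge $(v,x)$ is \emph{negative} for $M$ if $M(v)\succ_v x$ and $M(x)\succ_x v$. Deleting the negative edges from $G$ gives the graph~$G_M$.

\begin{theorem}[Huang and Kavitha~\cite{HK13}]\label{thm:HK}
A matching $M$ fails to be popular exactly when $G_M$ contains an $M$-alternating cycle through a blocking edge, an $M$-alternating path through two blocking edges, or an $M$-alternating path that contains a blocking edge and ends at an uncovered vertex.
\end{theorem}

An \emph{$M$-chain} of length $\ell\ge1$ is an $M$-alternating path $v_0,v_1,\dots,v_\ell$ in $G_M$ whose first edge $(v_0,v_1)$ blocks~$M$. Its last edge is in $M$ exactly when $\ell$ is even. Call the chain \emph{bad} if it has a second blocking edge or $M(v_\ell)\in\{v_0,v_\ell\}$. Theorem~\ref{thm:HK} then reads:
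\[
\text{$M$ is popular if and only if no $M$-chain is bad.}
\]
Indeed, a forbidden path can be trimmed to a bad chain, and a forbidden cycle becomes one when we remove a matching edge next to its blocking edge. Conversely, a bad chain either is a forbidden path or closes up to a forbidden cycle.

We use two further standard results.

\begin{theorem}[Irving~\cite{Irv85}; Gusfield and Irving~{\cite[Section~4.5.2]{GI89}}]\label{thm:stable}
In a roommates instance with strict, possibly incomplete lists, all stable matchings cover the same vertices. In linear time one can find a stable matching or determine that none exists.
\end{theorem}

\begin{theorem}[Bir\'o, Irving, and Manlove~\cite{BIM10}]\label{thm:test}
Whether a given matching is popular can be decided by one maximum weight matching computation, and hence in $O(n^3)$ time.
\end{theorem}

\textbf{Structure of the paper.} Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:proofs} analyzes it. An example follows in Section~\ref{sec:ex}, and closing remarks in Section~\ref{sec:concl}.

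\section{Our algorithm}\label{sec:alg}

Let $Z=V\setminus(U\cup N(U))$ and $k=|Z|$. To make a \emph{guess} $(D,Q)$, choose a set $D\subseteq Z$ and join each $z\in D$ to one of the first $2k-1$ vertices on its list, in such a way that the set $Q$ of chosen edges is a matching. Two vertices of $D$ may choose each other. Let $C$ be the set of vertices covered by $Q$, and let $H(D,Q)$ be the graph on $V$ with edge set
\[
\bigl\{(v,x)\in E \;:\; x\notin C, \text{ and } v\in D \text{ or } x\succ_v Q(v)\bigr\}.
\]
Thus we keep all edges of $G-C$ and no edge inside~$C$. An edge leaving $C$ is kept if its end in $C$ belongs to $D$ or prefers this edge to its edge in~$Q$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A roommates instance $G$ and a set $U\subseteq V$.}
\KwOut{A popular but not stable matching with uncovered set $U$, or `NO'.}
\lIf{$k\le1$}{\Return{`NO'}}
\For{each guess $(D,Q)$}{
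  \If{Irving's algorithm finds a stable matching $S$ of $H(D,Q)$}{
    \If{$Q\cup S$ is a popular but not stable matching of $G$ with uncovered set $U$}{
      \Return{$Q\cup S$}\;
    }
  }
}
\Return{`NO'}\;
\caption{Guess, complete, and verify}\label{alg:main}
\end{algorithm}

\section{Proof of correctness}\label{sec:proofs}

Algorithm~\ref{alg:main} verifies any matching it returns, so our task is to exhibit one successful guess when a solution exists. Fix a popular matching $P$ that covers no vertex of $U$, and define
\[
D=\{\text{last vertices of $P$-chains of even length}\},\qquad Q=\{(z,P(z)) : z\in D\}.
\]
The vertices of $D$ are the \emph{dangerous} ones. As before, $C$ is the set covered by~$Q$. Call a matching $M\supseteq Q$ \emph{sealed} if
\begin{itemize}
\item[(a)] every edge that blocks $M$ has both ends in $C$, and
\item[(b)] every edge between $D$ and $V\setminus C$ is negative for~$M$.
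\end{itemize}
We show that $(D,Q)$ is a guess, that it leads to a sealed matching, and that sealed matchings are popular.

\subsection{The guess}

\begin{myclaim}\label{cl:guess}
The matching $P$ is sealed and $(D,Q)$ is a guess. If $P$ is not stable, then $k\ge2$.
\end{myclaim}

\begin{proof}
Every $P$-chain $v_0,\dots,v_\ell$ ends in~$C$. For even $\ell$ this holds by definition. For odd $\ell$, the vertices $v_1,\dots,v_{\ell-1}$ are matched among themselves, and $P(v_\ell)\notin\{v_0,v_\ell\}$ because the chain is not bad. So $P(v_\ell)$ extends the chain, which gives $P(v_\ell)\in D$ and $v_\ell\in C$.

A blocking edge is a chain in both directions, so the partners of both its ends are in~$D$. This proves (a), and that $|D|\ge2$ if $P$ is not stable. Since initial segments of chains are chains, every $P$-chain lies entirely in~$C$. An edge from $z\in D$ to $x\notin C$ that is not negative would extend an even chain ending at $z$ to a chain ending outside~$C$. This proves~(b).

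The set $U$ is disjoint from $C$, and an edge at an uncovered vertex is never negative. Hence (b) gives $D\subseteq Z$, and so $|D|\le k$ and $|C|\le2k$. Finally, let $z\in D$. By (b), its partner and all vertices that it prefers to its partner lie in $C\setminus\{z\}$. So $P(z)$ is among the first $2k-1$ choices of~$z$.
\end{proof}

\subsection{The completion}

\begin{myclaim}\label{cl:complete}
The graph $H=H(D,Q)$ has a stable matching. For every stable matching $S$ of $H$, the set $Q\cup S$ is a sealed matching that covers the same vertices as~$P$.
\end{myclaim}

\begin{proof}
First let $S$ be any matching of $G-C$, and put $M=Q\cup S$. We show that $M$ is sealed if and only if $S$ is stable in~$H$. Both properties concern only the edges $(v,x)$ with $x\notin C$. Take such an edge, and note that $M(x)=S(x)$.
\begin{itemize}
\item Let $v\in D$. As $P$ is sealed, $v$ prefers $P(v)=M(v)$ to~$x$. So the edge does not violate (a), and it violates (b) exactly when $v\succ_x S(x)$. Since the edge is in $H$ and $S$ leaves $v$ uncovered, this happens exactly when it blocks $S$ in~$H$.
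\item Let $v\notin D$, so that only (a) is relevant. One of $Q(v)$ and $S(v)$ is $M(v)$, and the other is~$v$. So the edge violates (a) exactly when $x\succ_v Q(v)$, $x\succ_v S(v)$, and $v\succ_x S(x)$, that is, when it is in $H$ and blocks~$S$.
\end{itemize}
Since $P$ is sealed, $P\setminus Q$ is stable in~$H$. By Theorem~\ref{thm:stable}, every stable matching $S$ of $H$ covers the same vertices as $P\setminus Q$. In particular, $S$ is a matching of $G-C$, and so $Q\cup S$ is sealed.
\end{proof}

\subsection{The verification}

\begin{myclaim}\label{cl:popular}
Every sealed matching $M$ is popular and has the same blocking edges as~$P$.
\end{myclaim}

\begin{proof}
The vertices of $C$ have the same partners in $M$ and in~$P$. As both matchings satisfy (a), their blocking edges coincide. Moreover, an $M$-chain that lies in $C$ is a $P$-chain, and it is not bad for $M$ because it is not bad for~$P$. It remains to show that every $M$-chain $v_0,\dots,v_\ell$ lies in~$C$.

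We use induction on $\ell$, the case $\ell=1$ being~(a). Let $\ell\ge2$. By induction, $v_0,\dots,v_{\ell-1}$ lies in $C$ and is therefore a $P$-chain. If $\ell$ is even, then $v_\ell=M(v_{\ell-1})=Q(v_{\ell-1})\in C$. If $\ell$ is odd, then $v_{\ell-1}\in D$ by the definition of $D$, and (b) gives $v_\ell\in C$.
\end{proof}

\subsection{Correctness and running time}

\begin{theorem}\label{thm:main}
Let $G$ be a roommates instance with strict preferences and no isolated vertex, let $U\subseteq V$, and let $k=|V\setminus(U\cup N(U))|$. Algorithm~\ref{alg:main} returns a popular but not stable matching whose uncovered set is exactly $U$ if one exists, and `NO' otherwise. Its running time is bounded both by $O(n^k(m+k^3))$ and by $O((2k)^kn^3)$, where $0^0=1$.
\end{theorem}

\begin{proof}
A returned matching has passed the test in line~4. Conversely, let $P$ be a matching of the required kind. By Claim~\ref{cl:guess}, we have $k\ge2$ and the pair $(D,Q)$ defined by $P$ is a guess. For this guess, line~3 finds some $S$ by Claim~\ref{cl:complete}, and $Q\cup S$ passes line~4 by Claims~\ref{cl:complete} and~\ref{cl:popular}.

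\textbf{Running time.} Computing $Z$ takes $O(m)$ time, which settles the case $k\le1$. Otherwise, each vertex of $Z$ either stays out of $D$ or picks one of at most $\min(n,2k)-1$ neighbors. Each combination of these choices is handled in $O(n^3)$ time by Theorems~\ref{thm:stable} and~\ref{thm:test}. The total is $O(\min(n,2k)^k\,n^3)$, which gives the second bound. The first follows from
\[
\min(n,2k)^k\,n^3\le
\begin{cases}
16n^3\le 32\,n^2m & \text{if } k=2,\\
(2k)^3n^{k-3}n^3=8k^3n^k & \text{if } k\ge3.
\end{cases}\qedhere
\]
\end{proof}

The claims require only that $P$ covers no vertex of~$U$. For graphs of high minimum degree it is therefore enough to guess a single uncovered vertex.

\begin{corollary}\label{cor:degree}
Let $G$ be as in Theorem~\ref{thm:main}, with minimum degree at least $n-c$. One can find a largest non-perfect popular matching, or determine that there is none, in time bounded both by $O(n^c(m+c^3))$ and by $O((2c)^{c-1}n^4)$. For odd $n$, this solves the popular roommates problem and yields a maximum size popular matching if a popular matching exists.
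\end{corollary}

\begin{proof}
Record a stable matching of $G$ if there is one. Then, for each $u\in V$, run Algorithm~\ref{alg:main} with $U=\{u\}$, but replace lines~4 and~5 by recording $Q\cup S$ whenever it is a popular matching. Each of these $n$ runs has $k\le c-1$, which gives the time bounds.

Let $P$ be a popular matching that leaves some vertex $u$ uncovered. Some recorded matching covers the same vertices as $P$: by Theorem~\ref{thm:stable} if $P$ is stable, and by Claims~\ref{cl:guess}--\ref{cl:popular} with $U=\{u\}$ otherwise. All recorded matchings are popular, so we output a largest non-perfect one among them, or `NO' if there is none.
\end{proof}

\section{Example}\label{sec:ex}

The following instance shows why $H(D,Q)$ keeps the edges from $D$ to $V\setminus C$.
\[
\begin{array}{l@{\qquad\qquad}l@{\qquad\qquad}l}
a: b,\ d          & p: q,\ e,\ s,\ u & u: b,\ d,\ p,\ q,\ r,\ s\\
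b: d,\ a,\ u      & q: r,\ p,\ u \\
d: a,\ b,\ e,\ u  & r: s,\ q,\ u \\
e: d,\ p          & s: p,\ r,\ u
\end{array}
\]
No matching is stable, because some vertex of the triangle $a,b,d$ has no partner in the triangle, and it forms a blocking edge with the triangle vertex that ranks it first.

For $U=\{u\}$ we have $Z=\{a,e\}$. Take the guess $D=\{a,e\}$ and $Q=\{(a,b),(d,e)\}$. The graph $G-C$ has two stable matchings, $S_1=\{(p,q),(r,s)\}$ and $S_2=\{(q,r),(s,p)\}$. The matching $Q\cup S_2$ is not popular, since $b,d,e,p,s,u$ is a bad chain.

The graph $H(D,Q)$ has one edge more than $G-C$, namely $(e,p)$. This edge blocks $S_2$ but not $S_1$, so Irving's algorithm returns~$S_1$. The only maximal chains of $Q\cup S_1$ are $b,d,e$ and $d,b,a$. Neither they nor their initial segments are bad, so $Q\cup S_1$ is popular.

\section{Conclusion and open questions}\label{sec:concl}

Once the dangerous vertices of a popular matching and their partners are fixed, its remaining edges can be exchanged for any stable matching of one explicit subgraph. If the linear time popularity test of~\cite{BK25} replaces Theorem~\ref{thm:test}, then each guess costs $O(m)$ time. The fixed-parameter bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:degree} become $O((2k)^km)$ and $O((2c)^{c-1}nm)$.

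We have not tried to optimize the dependence on~$c$. For odd $n$, it is natural to ask whether the methods of~\cite{Kav19} reduce it to $2^{O(c)}$, and whether the problem has a kernel of size polynomial in~$c$.

\begin{thebibliography}{99}

\bibitem{BCKM21}
E.~B\'erczi-Kov\'acs, \'A.~Cseh, K.~Kosztol\'anyi, and A.~M\'alyusz.
Polynomially tractable cases in the popular roommates problem.
arXiv:2107.06694, 2021.

\bibitem{BK25}
E.~B\'erczi-Kov\'acs and K.~Kosztol\'anyi.
Testing popularity in linear time via maximum matching.
\emph{Discrete Applied Mathematics}, 366:152--160, 2025.

\bibitem{BIM10}
P.~Bir\'o, R.~W. Irving, and D.~F. Manlove.
Popular matchings in the marriage and roommates problems.
In \emph{CIAC 2010}, LNCS 6078, pages 97--108. Springer, 2010.

\bibitem{Chu00}
K.~S. Chung.
On the existence of stable roommate matchings.
\emph{Games and Economic Behavior}, 33(2):206--230, 2000.

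\bibitem{CK21}
\'A.~Cseh and T.~Kavitha.
Popular matchings in complete graphs.
\emph{Algorithmica}, 83(5):1493--1523, 2021.

\bibitem{CM16}
\'A.~Cseh and D.~F. Manlove.
Stable marriage and roommates problems with restricted edges: complexity and approximability.
\emph{Discrete Optimization}, 20:62--89, 2016.

\bibitem{FKPZ19}
Y.~Faenza, T.~Kavitha, V.~Powers, and X.~Zhang.
Popular matchings and limits to tractability.
In \emph{SODA 2019}, pages 2790--2809, 2019.

\bibitem{Gar75}
P.~G\"ardenfors.
Match making: assignments based on bilateral preferences.
\emph{Behavioral Science}, 20(3):166--173, 1975.

\bibitem{GMSZ21}
S.~Gupta, P.~Misra, S.~Saurabh, and M.~Zehavi.
Popular matching in roommates setting is NP-hard.
\emph{ACM Transactions on Computation Theory}, 13(2):9:1--9:20, 2021.

\bibitem{GI89}
D.~Gusfield and R.~W. Irving.
\emph{The Stable Marriage Problem: Structure and Algorithms}.
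MIT Press, 1989.

\bibitem{HK13}
C.-C. Huang and T.~Kavitha.
Popular matchings in the stable marriage problem.
\emph{Information and Computation}, 222:180--194, 2013.

\bibitem{Irv85}
R.~W. Irving.
An efficient algorithm for the ``stable roommates'' problem.
\emph{Journal of Algorithms}, 6:577--595, 1985.

\bibitem{Kav19}
T.~Kavitha.
Popular roommates in simply exponential time.
In \emph{FSTTCS 2019}, LIPIcs, article 20, 2019.

\end{thebibliography}

\end{document}
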